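# EXACT REPRESENTATION OF FUNCTIONS BY UNIFORM TWO-LAYER SIGMOIDAL NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedforward network is called uniform if a single bounded non-decreasing activation function acts in all its neurons. We show that uniform networks with two hidden layers and a fixed finite size represent smooth functions on $[0,1]^d$ exactly. If the mixed smoothness of $f$ in $L_1$ exceeds $1$, in particular if $f\in C^s$ with $s>d$, then $f$ is such a network. Its activation function is continuous and strictly increasing, and its hidden weights do not depend on $f$. Both thresholds are sharp. Some distribution function with a square integrable density, and for each $s<d$ some function of class $C^s$, is not a two-layer network of any size with any sigmoidal functions. Three layers represent every continuous function.

**Keywords:** neural networks, sigmoidal function, Kolmogorov superpositions, bounded variation, mixed differences.

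**Mathematics Subject Classification:** Primary 26B40, 41A63; Secondary 26A45, 92B20.

## 1. INTRODUCTION

Sigmoidal networks approximate every continuous function when their size is allowed to grow ([3]). Nowak [14] asked for explicit constructions that are *uniform*, meaning that all neurons share one bounded non-decreasing activation function. He built such networks with two hidden layers, using the mixed differences of $f$ on a grid as output weights. With $n^d$ neurons in the second layer, their $L_1$ error is essentially bounded by $\omega_f(\sqrt d/n)$.

Kolmogorov networks ([6–8]), which Nowak singles out among the earlier constructions, also have two hidden layers. They have a fixed size and make no error. However, their outer activation functions are merely continuous, and Girosi and Poggio [5] objected that they may oscillate wildly even for smooth $f$. The inner functions can be made Lipschitz ([4]), but no fixed continuously differentiable inner functions serve all analytic $f$ ([17]). Schmidt-Hieber [15] obtains a Hölder outer function, with a small exponent, by admitting a discontinuous inner function. Lai and Shen [10] study the functions whose outer function is Lipschitz, and leave open which functions have a well-behaved outer function.

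Other authors keep the activation sigmoidal and give up exactness. Kůrková [9] does so with networks of growing size. Maiorov and Pinkus [12] construct one sigmoidal function for which two-layer networks of a fixed size are dense. For recent work on the smallest dense networks see [2].

We know of no published work that decides whether the requirements of Kolmogorov and of Nowak can be met together. Which functions *are* finite uniform networks? We prove that two hidden layers suffice above a sharp smoothness threshold, which is expressed by mixed differences. At the threshold and below it, three hidden layers are necessary and sufficient.

Several ideas are borrowed. Addressing a cell by a sum of univariate functions is due to Kolmogorov [8]. Successive corrections on ever finer scales are in the spirit of Nash [13]. Packing many functions into one activation function follows [12], and counting sign patterns follows Warren [18]. The sufficiency of three layers is a short consequence of the theorems of Kolmogorov and Bary [1]. The two-layer construction and the proof of its sharpness are the new parts.

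## 2. PRELIMINARIES AND DEFINITIONS

Throughout, $d\ge2$, $I=[0,1]$ and $J_M=\{0,\dots,M-1\}^d$. We write $[\theta]$ and $\{\theta\}$ for the integral and fractional parts of $\theta$, and $|j|=j_1+\dots+j_d$ for a multi-index $j$. Vectors carry the maximum norm $\|\cdot\|$. For non-integer $s$, $C^s$ is the Hölder space.

The first definition is that of [14]. Only hidden layers are counted.

**Definition 2.1.** A *sigmoidal function* is a non-decreasing $\sigma\colon\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. An *$l$-layer network* is a real function on $I^d$ of the form
$$\Phi(x)=W_l\Sigma_l\big(\Theta_l+W_{l-1}\Sigma_{l-1}(\dots\Sigma_1(\Theta_1+W_0x)\dots)\big).$$
Here the $W_i$ are finite matrices, the $\Theta_i$ are vectors, and $\Sigma_i$ applies to each coordinate a sigmoidal function of its own. The list $\mathcal W$ of all $W_i$ and $\Theta_i$ is the *scheme* of the network. If all the sigmoidal functions equal $\sigma$, the network is *uniform* and is denoted by $\Phi_{\mathcal W,\sigma}$.

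For $i\ge0$ let $Q_i$ be piecewise linear interpolation at the points of $2^{-i}\mathbb Z\cap I$, and let $Q_{-1}=0$. For $f\in C(I^d)$ and $j\in\mathbb N_0^d$ put
$$f_j=\big((Q_{j_1}-Q_{j_1-1})\otimes\dots\otimes(Q_{j_d}-Q_{j_d-1})\big)f .$$
These are the terms of the Faber expansion (see [16]). The function $f_j$ is multilinear on each cell of the grid with steps $2^{-j_1},\dots,2^{-j_d}$. Its non-zero values at the nodes are, up to a factor, mixed second differences of $f$.

**Definition 2.2.** Let $V_j(f)$ be the sum of $|f_j|$ over the nodes of this grid. For $0\le\varepsilon\le1$, the class $\mathcal V^\varepsilon$ consists of all $f\in C(I^d)$ with
$$\|f\|_\varepsilon:=\sup_j\,2^{\varepsilon|j|}V_j(f)<\infty .$$

This is a discrete form of dominating mixed smoothness $1+\varepsilon$ in $L_1$. The sums of $f_j$ over cubes of indices are interpolants of $f$, and $\|f_j\|_\infty\le V_j(f)$. Hence for $\varepsilon>0$ we have $f=\sum_jf_j$, absolutely and uniformly.

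## 3. THE MAIN RESULTS

**Theorem 3.1.** *Let $0<\varepsilon\le1$. There is a two-layer scheme $\mathcal W$, depending only on $d$ and $\varepsilon$, with the following property. For every $f$ with $\|f\|_\varepsilon\le1$ there is a continuous, strictly increasing sigmoidal function $\sigma$ such that*
$$f(x)=\Phi_{\mathcal W,\sigma}(x)\qquad\text{for all }x\in I^d .$$

For any other $f\in\mathcal V^\varepsilon$ one rescales the output weights. As in [14], each neuron of the first layer reads a single coordinate. Theorem 3.1 follows from a version of Kolmogorov's theorem in which all the univariate functions have bounded variation on bounded intervals.

**Theorem 3.2.** *Let $0<\varepsilon\le1$. There are $m=m(d,\varepsilon)$ and continuous functions $\varphi_{qk}$ of bounded variation on $I$ such that every $f\in\mathcal V^\varepsilon$ can be written as*
$$f(x)=\sum_{q=1}^m g_q\Big(\sum_{k=1}^d\varphi_{qk}(x_k)\Big),\qquad x\in I^d. \tag{1}$$
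*The functions $g_q$ are $1$-periodic and absolutely continuous, depend linearly on $f$, and satisfy $\|g_q\|_\infty+\int_0^1|g_q'|\le C(d,\varepsilon)\|f\|_\varepsilon$.*

For $p\in L_1(I^d)$ write $F_p(x)=\int_0^{x_1}\!\cdots\int_0^{x_d}p$. Section 6 shows that $F_p\in\mathcal V^0$, and that for $s>d$ the space $C^s$ lies in some $\mathcal V^\varepsilon$ with $\varepsilon>0$. So the next theorem says that both thresholds are sharp. Its networks may be non-uniform and may have discontinuous activation functions.

**Theorem 3.3.** *Each of the following classes contains a function which is not a two-layer network:*

(a) *the distribution functions $F_p$ of probability densities $p\in L_2(I^d)$;*

(b) *the space $C^s(I^d)$, for any given $s<d$.*

*The function can be chosen so that it is not even a uniform limit of two-layer networks of bounded size with bounded output weights.*

In particular, the output weights in the theorem of Maiorov and Pinkus cannot stay bounded, whichever sigmoidal function is used.

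**Theorem 3.4.** *Every $f\in C(I^d)$ is a uniform three-layer network with $O(d^2)$ neurons and a continuous, strictly increasing sigmoidal function.*

In Theorem 3.1 the function $\sigma$ depends on $f$, as Kolmogorov's outer functions do, and we do not claim that it is Lipschitz. The size is large: the proof gives $m\le(2d/\varepsilon)^{O(d)}$. The space $C^s$ with $s=d$ is left undecided.

## 4. THE PROOF OF THE MAIN RESULT

The inner functions will be linear combinations of the coordinates of two curves, which are modified in turn. At step $n$ one curve is reparametrized so that it rests at points of a fine lattice. A periodic outer function does not distinguish these points, so the curve is free to carry a new term of the expansion of $f$.

A reparametrization preserves the variation of the curve, but it disturbs the function represented so far. The disturbance is too large to be repaired afterwards by outer functions of small variation. We therefore repair it *in advance*, at step $n-1$, by means of the other curve.

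### 4.1. The curves

Fix an integer $A>4$ and integers $\nu_1,\dots,\nu_d\in[4,A]$. Let $B$ be the least power of two with $B\ge dA+9$, and put $K=B^2$, $D=dK$. Until the end of Lemma 4.4, $C$ denotes constants depending only on $d$ and $A$, and $\lambda$ is an integer with $\lambda\ge\lambda_0$, where $\lambda_0=\lambda_0(d,A)$ is a sufficiently large power of two. For $n\ge1$ set
$$\tau_n=2^{-\lambda B^{n-1}},\qquad \eta_n=\tau_n^4,\qquad h_{nk}=\tau_n^{\nu_k},\qquad \delta_n=\tau_{n+1}^2 .$$
These are powers of two, so each is an integer multiple of every smaller one. We have
$$\tau_{n+1}=\tau_n^B\le h_{nk}\le\tau_n/8,\qquad 12\cdot8^n\tau_n\le1 .$$
An *$n$-cell* is a cell of the grid with steps $h_{n1},\dots,h_{nd}$, or, when a single variable is considered, a side of such a cell.

For the moment fix $k$, write $\xi=x_k$ and $h=h_{nk}$, and omit the index $k$. We need the following auxiliary functions.

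Let $\chi$ be the continuous function equal to $1$ on $[0,1]$, equal to $0$ outside $(-1,2)$, and linear on $[-1,0]$ and $[1,2]$. The functions $\chi_\alpha(\xi)=\chi(\xi/h-2\alpha)$, $\alpha\in\mathbb Z$, sum to $1$. Only those with $0\le\alpha\le1/(2h)$ are non-zero on $I$. Those with $\alpha$ of a given parity have disjoint supports. For $b\in\{0,1\}$ let $\kappa_b$ be equal to $\alpha$ on the support of $\chi_\alpha$ whenever $\alpha\equiv b\pmod 2$, and linear in the gaps.

Let $\rho$ and $\tilde\rho$ be the $1$-periodic piecewise linear functions with nodes $0,\frac18,\dots,\frac78$ and respective values
$$(0,0,0,0,1,1,1,1)\qquad\text{and}\qquad(1,0,0,1,1,1,1,1).$$
Then $\rho(\theta)+\rho(\theta-\frac12)=1$. For $0\le i\le7$ define the staircase
$$\beta_i(\theta)=[\theta]+\min\big(1,\max(0,8\{\theta\}-i)\big).$$
It is continuous and non-decreasing, fixes the integers, and is integer-valued unless $i/8<\{\theta\}<(i+1)/8$.

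A point of $\mathbb R^{144}$ is viewed as four *blocks* indexed by $(a,b)\in\{0,1\}^2$. Each block has the form $(t,u_1,u_2,u_3,z)$ with $z\in\mathbb R^{32}$. Define $o_n\colon I\to\mathbb R^{144}$ by letting its block $(a,b)$ be
$$\Big(\eta_nh_{n1}\cdots h_{nk}\,\kappa_b(\xi),\ \ \delta_n\rho\big(\tfrac{\xi}{\tau_n}-\tfrac a2\big),\ \ \delta_n\tilde\rho\big(\tfrac{\xi}{\tau_n}-\tfrac a2\big),\ \ \delta_n\sum_{\alpha\equiv b}\chi_\alpha(\xi),\ \ 0\Big).$$
The map $o_n$ is linear on $n$-cells. Its supremum norm and Lipschitz constant are at most $\tau_n$. Its initial value and its slopes have coordinates in $\delta_n\mathbb Z$.

The *signal* $z_n\colon I\to[-1,1]^{32}$ has the following coordinates:

- four functions $H_0,\dots,H_3$, linear on $n$-cells, where $H_i(rh)=1$ for integers $r\equiv i\pmod 4$ and $H_i(rh)=0$ for the other integers $r$;
- twelve functions $\big(\beta_i(\xi/\tau_{n+1})-\xi/\tau_{n+1}\big)\,\mathbf 1\big([\xi/h]\equiv c \bmod 3\big)$, where $i\in\{0,1,4,5\}$ and $c\in\{0,1,2\}$;
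- the sixteen $t$- and $u$-coordinates of $o_{n+1}/\tau_{n+1}$.

The functions of the second kind vanish at multiples of $h$, so they are continuous. The signal is linear on $(n+1)$-cells and has Lipschitz constant at most $8/\tau_{n+1}$. Its initial value and its slopes have coordinates in $\delta_{n+1}\mathbb Z$.

Now put $\Gamma_{-1}=\Gamma_0=0$. For $n\ge1$ let $\Gamma_n^*$ arise from $\Gamma_{n-2}$ on replacing each coordinate $\gamma(\xi)$ of block $(a,b)$ by
$$\gamma\big(\tau_n\beta_i(\xi/\tau_n)\big),\qquad i=\begin{cases}4a+1&\text{for the coordinate }u_1,\\ 4a&\text{for all other coordinates.}\end{cases}$$
Put $\bar\Gamma_n=\Gamma_n^*+o_n$. Finally, let $\Gamma_n$ arise from $\bar\Gamma_n$ on adding $\delta_nz_n$ to the $z$-part of each block. Nothing here depends on the function to be represented.

**Lemma 4.1.**

(a) *$\bar\Gamma_n$ is linear on $n$-cells and $\Gamma_n$ is linear on $(n+1)$-cells. Both have Lipschitz constant at most $8^n$.*

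(b) *Along odd $n$, both $\Gamma_n$ and $\bar\Gamma_n$ converge uniformly to a continuous curve $\Gamma^{\rm odd}$ of bounded variation. The same holds along even $n$, with a limit $\Gamma^{\rm even}$.*

(c) *If $\rho(\xi/\tau_n-a/2)\sum_{\alpha\equiv b}\chi_\alpha(\xi)=0$, then one of the coordinates $u_1,u_2,u_3$ in block $(a,b)$ of $\Gamma_n(\xi)$ lies in $\eta_n\mathbb Z$. Otherwise this block is congruent modulo $\eta_n\mathbb Z^{36}$ to*
$$\Big(\eta_nh_{n1}\cdots h_{nk}\,\alpha,\ \ \delta_n\rho\big(\tfrac\xi{\tau_n}-\tfrac a2\big),\ \ \delta_n,\ \ \delta_n\chi_\alpha(\xi),\ \ \delta_nz_n(\xi)\Big), \tag{2}$$
*where $\alpha$ is the unique integer with $\alpha\equiv b$ and $\chi_\alpha(\xi)>0$.*

*Proof.* (a) By induction, $\Gamma_{n-2}$ is linear between consecutive multiples of $\tau_n$. So $\Gamma_n^*$ is linear between consecutive multiples of $\tau_n/8$, and each slope of each coordinate is $0$ or $8$ times an old slope. The added terms have Lipschitz constants at most $\tau_n$ and $8\tau_{n+1}$. This proves (a).

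The same induction shows that the initial value and the slopes of $\Gamma_n$ have coordinates in $\delta_n\delta_{n+1}\mathbb Z$. For $n\ge3$ we have $\delta_{n-2}\delta_{n-1}\ge\tau_n^3$. Therefore, for all $n\ge1$,
$$\Gamma_{n-2}(i\tau_n)\in\eta_n\mathbb Z^{144}\qquad(i=0,1,\dots,1/\tau_n). \tag{3}$$

(b) Both $\bar\Gamma_n$ and $\Gamma_n$ lie within $(8^n+2)\tau_n$ of $\Gamma_{n-2}$, and these numbers are summable. Composition with a non-decreasing map of $I$ onto itself preserves variation. Hence the variation of a coordinate grows by at most $\tau_n+8\tau_{n+1}$ at step $n$. These numbers are summable too.

(c) Let $\theta=\{\xi/\tau_n-a/2\}$. By (3), in block $(a,b)$ of $\Gamma_n^*(\xi)$ the coordinate $u_1$ lies in $\eta_n\mathbb Z$ unless $\frac18<\theta<\frac28$. All other coordinates lie in $\eta_n\mathbb Z$ unless $0<\theta<\frac18$. Passing to $\Gamma_n(\xi)$, we have three cases.

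If $\theta\in[0,\frac18]\cup[\frac28,\frac38]$, then $\rho(\theta)=0$ and $u_1\in\eta_n\mathbb Z$.

If $\theta\in[\frac18,\frac28]$, then $\rho(\theta)=\tilde\rho(\theta)=0$ and $u_2\in\eta_n\mathbb Z$.

If $\theta>\frac38$, then $\rho(\theta)>0$, $\tilde\rho(\theta)=1$, and the whole block of $\Gamma_n^*(\xi)$ is a lattice point. So $u_3\in\eta_n\mathbb Z$ if $\sum_{\alpha\equiv b}\chi_\alpha(\xi)=0$, and (2) holds otherwise. □

We return to $d$ variables. From now on $\Gamma_n(x)\in\mathbb R^{144d}$ is the list of the $d$ curves, the $k$-th evaluated at $x_k$. The same convention applies to $\bar\Gamma_n$, to the limit curves, and to $z_n(x)\in[-1,1]^{32d}$.

An *address* at step $n$ is a multi-index $\alpha$ with $0\le\alpha_k\le1/(2h_{nk})$. There are at most $\tau_n^{-dA}$ addresses. We write $\chi_\alpha(x)=\prod_k\chi_{\alpha_k}(x_k)$, and let $\Omega_\alpha$ be the support of $\chi_\alpha$ in $I^d$. Each side of $\Omega_\alpha$ consists of at most three $n$-cells.

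The next lemma says that the signal of step $n$ describes the change made at step $n+1$.

**Lemma 4.2.** *Put $X_n=(\bar\Gamma_n,\Gamma_{n-1})$ and $X_n'=(\Gamma_n,\bar\Gamma_{n+1})$. For every address $\alpha$ there are an affine map $L_\alpha$ and a linear map $L_\alpha'$ on $\mathbb R^{32d}$ such that*
$$X_n(x)=L_\alpha z_n(x),\qquad X_n'(x)-X_n(x)=L'_\alpha z_n(x)\qquad(x\in\Omega_\alpha).$$
*The linear part of $L_\alpha$ has norm at most $\tau_n^3$, and $\|L_\alpha'\|\le\tau_n^{B-1}$.*

*Proof.* It is enough to consider one variable $\xi$. The corresponding side of $\Omega_\alpha$ contains at most four nodes $rh$. If $\xi_0$ is one of them, then on this side
$$X_n(\xi)=X_n(\xi_0)+\sum_r\big(X_n(rh)-X_n(\xi_0)\big)H_{r\bmod4}(\xi).$$
The linear part has norm at most $12\cdot8^nh\le\tau_n^3$.

The difference $\Gamma_n-\bar\Gamma_n$ consists of zeros and copies of $\delta_nz_n$. Let $\gamma$ be a coordinate of $\Gamma_{n-1}$, with slope $\gamma'$ on a given $n$-cell. On that cell the corresponding coordinate of $\bar\Gamma_{n+1}-\Gamma_{n-1}$ equals
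$$\tau_{n+1}\gamma'\cdot\big(\beta_i(\xi/\tau_{n+1})-\xi/\tau_{n+1}\big)$$
plus a coordinate of $o_{n+1}$. The cells of our side have distinct indices modulo $3$. So this is one linear combination of the coordinates of $z_n$ on the whole side. Hence $\|L'_\alpha\|\le(3\cdot8^n+1)\tau_{n+1}\le\tau_n^{B-1}$. □

### 4.2. The outer functions

Write $\Delta_ug(y)=g(y+u)-g(y)$. Let $g=(g_\ell)$ be a family of univariate functions indexed by $\ell\in\{0,\dots,D\}^{32d}$. For $p=(p_1,\dots,p_d)\in\mathbb R^{144d}$ define
$$\mathcal R[g](p)=\sum_{\rm blocks}\ \sum_\ell\Big(\prod_{k=1}^d\Delta_{u_1^k}\Delta_{u_2^k}\Delta_{u_3^k}\,g_\ell\Big)\Big(\sum_{k=1}^dt^k+\ell\cdot(z^1,\dots,z^d)\Big). \tag{4}$$
The first sum runs over the $4^d$ ways of choosing one block $(t^k,u_1^k,u_2^k,u_3^k,z^k)$ from each $p_k$. After the differences are expanded, (4) is a sum of $32^d(D+1)^{32d}$ terms. Each term is $\pm g_\ell$ evaluated at a fixed linear form in $p$ with integer coefficients.

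For a polynomial $P$ on $\mathbb R^{32d}$ let $\|P\|$ be the maximum of $|P|$ on $[-1,1]^{32d}$.

**Lemma 4.3.** *Let a polynomial $P_\alpha$ of degree at most $D$ be given for each address at step $n$. There are smooth $\eta_n$-periodic functions $g_\ell$, depending linearly on these polynomials, such that*
$$\mathcal R[g](\Gamma_n(x))=\sum_\alpha\chi_\alpha(x)P_\alpha(z_n(x)),\qquad x\in I^d. \tag{5}$$
*Moreover,*
$$\|g_\ell^{(i)}\|_\infty\le C\delta_n^{-i}\max_\alpha\|P_\alpha\|\quad(0\le i\le K+1),\qquad \int_0^1|g_\ell'|\le C\eta_n^{-1}\sum_\alpha\|P_\alpha\|. \tag{6}$$

*Proof.* For $i\le D$, regard $(y+\ell\cdot w)^i$ as a polynomial in $\ell$. Its coefficients are fixed linear combinations of its values on $\{0,\dots,D\}^{32d}$. They include non-zero multiples of all monomials of degree $i$ in $w$. Hence there are univariate polynomials $q_{\alpha\ell}$ of degree at most $D$, linear in $P_\alpha$, such that
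$$\sum_\ell q_{\alpha\ell}(y+\ell\cdot w)=P_\alpha(w)\qquad\text{for all }y\in\mathbb R,\ w\in\mathbb R^{32d}. \tag{7}$$
Let $\hat q_{\alpha\ell}$ be the $3d$-fold primitive of $q_{\alpha\ell}$, each integral being taken from $0$.

The numbers $T_\alpha=\eta_n\sum_kh_{n1}\cdots h_{nk}\,\alpha_k$ are distinct multiples of $\eta_nh_{n1}\cdots h_{nd}$ in $[0,\eta_n)$, because $0\le\alpha_k<1/h_{nk}$. Modulo $\eta_n$ they are therefore at least $\tau_n^{4+dA}$ apart. Fix a smooth compactly supported $\zeta$ equal to $1$ for $|y|\le3d+32dD$, and put
$$g_\ell(y)=\sum_\alpha\sum_{i\in\mathbb Z}(\zeta\hat q_{\alpha\ell})\Big(\frac{y-T_\alpha-i\eta_n}{\delta_n}\Big).$$
Since $\delta_n=\tau_n^{2B}$, the summands have disjoint supports. This gives (6).

Consider one choice of blocks $(a_k,b_k)$ in (4), at $p=\Gamma_n(x)$. If the first alternative of Lemma 4.1(c) holds for some $k$, one of the differences has its step in $\eta_n\mathbb Z$. The contribution is then zero, by periodicity.

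Otherwise periodicity allows us to replace each block by (2). Every argument of $g_\ell$ then has the form $T_\alpha+\delta_ny$ with $\zeta(y)=1$. Let $v_1,\dots,v_{3d}$ be the steps of the differences divided by $\delta_n$. By (7), the contribution is
$$\sum_\ell\int_0^{v_1}\!\!\cdots\!\int_0^{v_{3d}}q_{\alpha\ell}\big(y_1+\dots+y_{3d}+\ell\cdot z_n(x)\big)\,dy=P_\alpha(z_n(x))\,\chi_\alpha(x)\prod_k\rho\Big(\frac{x_k}{\tau_n}-\frac{a_k}2\Big).$$
Summing over the choices of blocks and using $\rho(\theta)+\rho(\theta-\frac12)=1$, we obtain (5). □

### 4.3. Summation of infinitely many scales

**Lemma 4.4.** *For each $n\ge1$ let $v_n$ be continuous on $I^d$ and multilinear on every $n$-cell, with*
$$\sum_{n\text{-cells }R}\ \max_R|v_n|\le\tau_n^6. \tag{8}$$
*Then*
$$\sum_{n\ge1}v_n=\mathcal R[g^{\rm odd}]\circ\Gamma^{\rm odd}+\mathcal R[g^{\rm even}]\circ\Gamma^{\rm even}. \tag{9}$$
*Here every member $g$ of the two families is $1$-periodic and absolutely continuous, depends linearly on $(v_n)$, and satisfies $\|g\|_\infty+\int_0^1|g'|\le1$.*

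*Proof.* We construct families $g^n$ by Lemma 4.3, and put $G_{-1}=G_0=0$ and $G_n=G_{n-2}+\mathcal R[g^n]$. Before step $n$ the following functions are already defined:
$$E_n(p,p')=G_{n-2}(p)+G_{n-1}(p'),\qquad r_n=v_1+\dots+v_{n-1}-E_n\circ X_n .$$
We prove two assertions by induction:

(i) all partial derivatives of $G_{n-2}$ and $G_{n-1}$ of order $i$ are bounded by $\tau_n^{-2i}$, for $1\le i\le K+1$;

(ii) $\|r_n\|_\infty\le\tau_n^B$.

Both are trivial for $n=1$. Assume them for $n$ and write $\tau=\tau_n$.

*The new term and the old error.* Let $\mathcal I$ be tensor product Lagrange interpolation of degree $K$ in each variable on every $n$-cell, at equally spaced nodes that include the endpoints. It preserves continuity and has norm at most $C$.

On an $n$-cell the map $X_n$ is affine and varies by at most $\tau^3$. By (i) and Taylor's formula, $E_n\circ X_n$ differs there from a polynomial of degree $K$ by at most $C(\tau^{-2}\tau^3)^{K+1}$. The functions $v_1,\dots,v_{n-1}$ are multilinear on the cell. Hence
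$$\|r_n-\mathcal Ir_n\|_\infty\le C\tau^{K+1}. \tag{10}$$

On a side of $\Omega_\alpha$, the continuous piecewise polynomials of degree $K$ are spanned by $1$ and the truncated powers $(\xi/h-r)_+^i$, $1\le i\le K$. Each $(\xi/h-r)_+$ is there a linear combination of $H_0,\dots,H_3$. Taking tensor products, we find a polynomial $S_\alpha$ of degree at most $D$, linear in $v_n+\mathcal Ir_n$, with
$$S_\alpha\circ z_n=v_n+\mathcal Ir_n\ \text{ on }\Omega_\alpha,\qquad \|S_\alpha\|\le C\max_{\Omega_\alpha}|v_n|+C\tau^B. \tag{11}$$
The constant is uniform, since only finitely many configurations of cells occur after rescaling.

*The repair in advance.* Put
$$\Psi_\alpha(w)=E_n(L_\alpha w+L_\alpha'w)-E_n(L_\alpha w).$$
By Lemma 4.2,
$$\Psi_\alpha\circ z_n=E_n\circ X_n'-E_n\circ X_n\quad\text{on }\Omega_\alpha. \tag{12}$$
By the same lemma and (i), on $[-1,1]^{32d}$ we have $|\Psi_\alpha|\le C\tau^{B-3}$, and the derivatives of $\Psi_\alpha$ of order $K+1$ are at most $C\tau^{K+1}$. Let $\Pi_\alpha$ be the Taylor polynomial of $\Psi_\alpha$ of degree $K$ at $0$. On that cube,
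$$|\Psi_\alpha-\Pi_\alpha|\le C\tau^{K+1},\qquad\text{and so}\qquad\|\Pi_\alpha\|\le C\tau^{B-3}. \tag{13}$$

*The inductive step.* Let $g^n$ be given by Lemma 4.3 for $P_\alpha=S_\alpha-\Pi_\alpha$. Each $n$-cell lies in at most $2^d$ sets $\Omega_\alpha$. From (8), (11), (13) and $B\ge dA+9$ we get
$$\sum_\alpha\|P_\alpha\|\le C\tau^6+C\tau^{B-3-dA}\le C\tau^6 .$$
Thus (6) yields
$$\|g^n_\ell\|_\infty+\int_0^1|(g^n_\ell)'|\le C\tau_n^2. \tag{14}$$
It also bounds the derivatives of $G_n$ of order $i$ by $\tau_n^{-2i}+C\tau_n^6\tau_{n+1}^{-2i}\le\tau_{n+1}^{-2i}$. This is (i) for $n+1$.

Next,
$$E_{n+1}\circ X_{n+1}=G_{n-1}\circ\bar\Gamma_{n+1}+G_n\circ\Gamma_n=E_n\circ X_n'+\mathcal R[g^n]\circ\Gamma_n .$$
Together with (5), (11), (12) and $\sum_\alpha\chi_\alpha=1$, this gives
$$r_{n+1}=(r_n-\mathcal Ir_n)-\sum_\alpha\chi_\alpha\cdot(\Psi_\alpha-\Pi_\alpha)\circ z_n .$$
By (10) and (13), $\|r_{n+1}\|_\infty\le C\tau_n^{K+1}\le\tau_n^{B^2}=\tau_{n+1}^B$. This is (ii) for $n+1$.

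*The limit.* Let $g^{\rm odd}$ and $g^{\rm even}$ be the sums of $g^n$ over odd and over even $n$. By (14), the series converge uniformly, their derivatives converge in $L_1(0,1)$, and the sums obey the stated bound. Along each parity $G_n$ converges uniformly, and so do the curves, by Lemma 4.1(b). Since $r_n\to0$, we obtain (9). Every operation used was linear in $(v_n)$. □

*Proof of Theorem 3.2.* Let $A$ be the least integer with $\varepsilon(A-4)\ge4(5d+6)$. Let $\|f\|_\varepsilon\le1$.

Given $j\in\mathbb N_0^d$, let $\mu$ be the least power of two with $\mu\ge\lambda_0$ and $|j|\le(A-4)\mu$. Put $\nu_k=4+\lceil j_k/\mu\rceil$. Then
$$4\le\nu_k\le A,\qquad j_k\le\mu\nu_k\le j_k+5\mu .$$
There is a unique way to write $\mu=\lambda B^{n-1}$ with $n\ge1$ and $\lambda\in\{\lambda_0,2\lambda_0,4\lambda_0,\dots,B\lambda_0/2\}$. Call $(\lambda,\nu_1,\dots,\nu_d)$ the *type* of $j$, and $n$ its *step*. There are finitely many types.

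Fix a type, use it as the parameters of Section 4.1, and let $v_n$ be the sum of $f_j$ over all $j$ of this type and of step $n$. Then $\tau_n=2^{-\mu}$, and each cell of the grid of $f_j$ is a union of at most $2^{5d\mu}$ $n$-cells. So $v_n$ is multilinear on $n$-cells, and the left side of (8) is at most
$$2^{5d\mu+d}\sum_j2^{-\varepsilon|j|},$$
the sum being taken over the same indices $j$.

If $\mu>\lambda_0$, all these indices satisfy $|j|>(A-4)\mu/2$. The last sum is then at most
$$2^{-\varepsilon(A-4)\mu/4}\sum_{j\in\mathbb N_0^d}2^{-\varepsilon|j|/2}\le C(d,\varepsilon)\,2^{-(5d+6)\mu}.$$
Thus (8) holds up to a factor depending only on $d$ and $\varepsilon$. The single value $\mu=\lambda_0$ only enlarges this factor.

Apply Lemma 4.4 to each type, after dividing by this factor, and add the results. The linear forms in (4), evaluated on a limit curve, are sums of continuous univariate functions of bounded variation. This is (1). □

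### 4.4. One activation function

**Lemma 4.5.** *Let $\varphi_1,\dots,\varphi_J$ be continuous functions on $I$ of variation less than $V$. There is a continuous, strictly increasing sigmoidal function $\sigma$ with $\sigma(1)=1/(2J+2)$ and*
$$\varphi_i(t)=c_i+c_i'\,\sigma(2i-1+t)+c_i''\,\sigma(2i+t),\qquad t\in I .$$
*The coefficients depend only on $i$, $J$, $V$, $\varphi_i(0)$ and $\varphi_i(1)$.*

*Proof.* Add the same linear function to the positive and to the negative variation of $\varphi_i$, so that the former runs from $0$ to $V$. This gives
$$\varphi_i=\varphi_i(0)+V\psi_{2i-1}-\big(V-\varphi_i(1)+\varphi_i(0)\big)\psi_{2i},$$
where $\psi_{2i-1}$ and $\psi_{2i}$ are increasing homeomorphisms of $I$. Put $\sigma(i+t)=(i+\psi_i(t))/(2J+2)$ for $1\le i\le2J$ and $t\in I$. Extend $\sigma$ to a continuous, strictly increasing sigmoidal function. □

*Proof of Theorem 3.1.* Start from (1). After an affine change of the arguments, independent of $f$, all inner sums take values in $[\frac13,\frac23]$. Redefine each $g_q$ linearly on $[0,\frac13]$ and $[\frac23,1]$, so that $g_q(0)=g_q(1)=0$. The variations of all $\varphi_{qk}$ and $g_q$ on $I$ are less than some $V$ independent of $f$.

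Apply Lemma 4.5 to all these functions at once. Each $\varphi_{qk}$ yields two neurons of the first layer, and each $g_q$ yields two neurons of the second. The constants coming from the $\varphi_{qk}$ enter the biases. The constant at the output is supplied by one more neuron, with zero incoming weights and bias $1$. No weight or bias depends on $f$. □

*Proof of Theorem 3.4.* By Kolmogorov's theorem ([8]; see also [11]), every continuous $f$ has the form (1) with $m=2d+1$, continuous increasing $\varphi_{qk}$ and continuous $g_q$. By Bary's theorem [1], every continuous function on a compact interval is a sum of three functions $u\circ v$, with $u$ and $v$ absolutely continuous. Apply this to each $g_q$. Then $f$ is a superposition, with three levels, of $O(d^2)$ continuous univariate functions of bounded variation. Rescale their domains to $I$ and use Lemma 4.5 as above. □

## 5. THE PROOF OF THE SHARPNESS

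Let $\mathcal N_N$ be the set of two-layer networks with at most $N$ neurons in each layer and output weights in $[-N,N]$. Every $\Phi\in\mathcal N_N$ has the form
$$\Phi=\sum_{q=1}^Nc_q\,\sigma_q\circ U_q,\qquad U_q(x)=\sum_{i=1}^N\varphi_{qi}(w_i\cdot x),\qquad|c_q|\le N .$$
No property of the $\varphi_{qi}$ will be used.

**Lemma 5.1.** *For every $N$ there is a constant $C_N$ with the following property. Let $X\subset(0,1)^d$ be finite and non-empty, and let $0<r<\operatorname{dist}(X,\partial I^d)$. Let $M$ be sufficiently large, $Y=M^{-1}(J_M+X)$ and $\gamma\ge C_N/\#Y$. Then there are signs $\varsigma_y=\pm1$, $y\in Y$, for which no $\Phi\in\mathcal N_N$ satisfies*
$$\varsigma_y\Phi(x)\ge\gamma\qquad\text{whenever }y\in Y\text{ and }\|x-y\|\le r/M. \tag{15}$$

*Proof.* We count the sign patterns that occur in (15). Put $L=\lceil\log^2M\rceil$ and $H=\lceil NL/r\rceil$.

*Test points.* Given $\Phi$, choose $e_i\perp w_i$ with $\|e_i\|=1$. We define integer vectors $k_1,\dots,k_N$ in turn, with the convention $\|k_0\|=1$. By Dirichlet's approximation theorem there are an integer $1\le n_i\le H^d$ and $k_i\in\mathbb Z^d$ such that
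$$\|v_i-k_i\|\le1/H,\qquad\text{where }v_i=2Ln_i\|k_{i-1}\|\,e_i .$$
Then $\|k_i\|=2Ln_i\|k_{i-1}\|$, since both sides are integers. Hence the $L^N$ sums $\sum_ij_ik_i$ with $0\le j_i<L$ are distinct. Call their set $S$. The diameter of $S$ and the number of possible lists $\mathbf k=(k_1,\dots,k_N)$ are bounded by fixed powers of $\log M$.

For large $M$, at least $M^d/2$ translates $c+S$ lie in $J_M$. By averaging, any set of fewer than $M^d/4$ points meets one of them in at most $\#S/2$ points. So we can choose greedily, depending only on $\mathbf k$, at most $M^d/\#S$ translates that cover at least a quarter of $J_M$.

Let $\mathcal P$ be the set of triples $\pi=(c,j,\xi)$, where $c+S$ is a chosen translate, $j\in\{0,\dots,L-1\}^N$ and $\xi\in X$. Put
$$x_\pi=M^{-1}\Big(c+\xi+\sum_ij_iv_i\Big),\qquad y_\pi=M^{-1}\Big(c+\xi+\sum_ij_ik_i\Big).$$
Then $\#\mathcal P\le\#Y$ and $\|x_\pi-y_\pi\|\le r/M$. The points $y_\pi$ make up at least a quarter of $Y$.

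*The first layer.* Fix $\mathbf k$. The number $w_i\cdot x_\pi$ does not depend on $j_i$. So the vector $(U_q(x_\pi))_{\pi\in\mathcal P}$ lies in a linear space that depends only on $\mathbf k$ and has dimension at most $N\#Y/L$. On a space of dimension $\nu$, any $h$ linear forms produce at most $\sum_{i\le\nu}2^i\binom hi\le(2h+1)^\nu$ sign vectors. Apply this to the differences of coordinates. For all $N$ functions $U_q$ together, the number of possible orderings of their values, ties included, is at most
$$(\#Y)^{2N^2\#Y/L}=2^{o(\#Y)} .$$

*The second layer.* Let $T=\lceil2N^2/\gamma\rceil$. Once the ordering is fixed, the integers $[T\sigma_q(U_q(x_\pi))]$ form a non-decreasing sequence in $\{0,\dots,T\}$. For all $q$ together there are at most $\binom{\#Y+T}{T}^N$ possibilities. Since $T\le2N^2\#Y/C_N+1$, this is at most $2^{\#Y/8}$ if $C_N$ is large in terms of $N$ and $M$ is large.

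These integers determine each $\Phi(x_\pi)$ up to $N^2/T\le\gamma/2$. Under (15) they therefore determine all the signs $\varsigma_{y_\pi}$. The remaining signs can be chosen in at most $2^{3\#Y/4}$ ways. Summing over $\mathbf k$, at most $2^{(7/8+o(1))\#Y}$ patterns occur, which is less than $2^{\#Y}$. □

*Proof of Theorem 3.3.* Let $E$ be a Banach space continuously embedded in $C(I^d)$. Let $E_N$ be the set of those elements of $E$ that are uniform limits of members of $\mathcal N_N$. It is closed in $E$. Moreover $E_N\pm E_N\subset E_{2N}$, and $cE_N\subset E_{iN}$ for integers $i\ge\max(1,|c|)$. So $\bigcup_NE_N$ is a linear space. If it equals $E$, then by Baire's theorem some $E_N$ contains the unit ball of $E$.

By Lemma 5.1 this is impossible if, for some $X$ and $r$, all large $M$ and some $\gamma\ge C_N/\#Y$, every sign pattern is realized by an $f$ in the unit ball in the sense that
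$$\varsigma_yf(x)\ge2\gamma\qquad(y\in Y,\ \|x-y\|\le r/M). \tag{16}$$

(b) Let $E=C^s(I^d)$, let $X$ consist of the centre of the cube, and let $r=\frac14$. Take a smooth $\psi$ supported in $\{\|x\|<\frac12\}$ and equal to $1$ for $\|x\|\le\frac14$. For some $c>0$ independent of $M$, all the functions
$$f(x)=2cM^{-s}\sum_y\varsigma_y\,\psi(M(x-y))$$
lie in the unit ball. They satisfy (16) with $\gamma=cM^{-s}$, and $\gamma\,\#Y=cM^{d-s}\to\infty$.

(a) First let $d=2$ and $E=\{F_p:p\in L_2(I^2)\}$, normed by $\|p\|_2$. Fix an integer $n$. Let $X$ be the set of centres of the $(n+1)2^n$ dyadic rectangles $R\subset I^2$ of area $2^{-n}$. Let $p_R$ be the product Haar function of $R$, with values $\pm1$ on $R$. These functions are orthogonal.

The function $F_{p_R}$ is a product of two tent functions. It is supported in $R$ and equals $2^{-n-2}$ at the centre of $R$. It vanishes at the centre of every other rectangle $R'$ of the family. This is clear if $R'$ has the same shape as $R$. Otherwise $R'$ is longer than $R$ in one direction, and the corresponding coordinate of its centre is a multiple of the side of $R$. Hence there is $r=r(n)>0$ such that, for all choices of signs,
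$$\varsigma_R\sum_{R'}\varsigma_{R'}F_{p_{R'}}\ge2^{-n-3}$$
within distance $r$ of the centre of $R$.

Divide $I^2$ into $M^2$ equal squares. On each of them let $p$ be a copy of $(n+1)^{-1/2}\sum_R\varsigma_Rp_R$ with a rescaled argument and signs of its own. Then $\|p\|_2=1$, and $F_p$ satisfies (16) with
$$\gamma=2^{-n-4}M^{-2}(n+1)^{-1/2}.$$
Thus $\gamma\,\#Y=\sqrt{n+1}/16$, which exceeds $C_N$ if $n$ is large.

Consequently some $F_p$ lies outside the linear space $\bigcup_NE_N$. The same is then true with $p$ replaced by its positive or its negative part, which we normalize to a probability density. For $d>2$ use the density $p(x_1,x_2)$ and restrict to $x_3=\dots=x_d=1$. □

## 6. EXAMPLES

Let $j\ne0$ and $e=\{k:j_k\ge1\}$, and let $\partial^e$ denote one differentiation in each variable from $e$. Up to a factor of modulus at most $1$, a non-zero nodal value of $f_j$ is the integral of $\partial^ef$ against a product Haar function. The integral is taken over a box with sides $2^{1-j_k}$, $k\in e$, and the remaining variables equal $0$ or $1$. Different nodes give non-overlapping boxes. In the first two examples we pair the two halves of each box in a direction $k$ with $j_k\ge|j|/d$.

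**Example 6.1.** Suppose that all $\partial^ef$ are Hölder continuous of order $\theta\in(0,1]$. The pairing gives $V_j(f)\le C2^{-\theta|j|/d}$, so $f\in\mathcal V^{\theta/d}$. In particular, every $f\in C^s(I^d)$ with $s>d$ is a uniform two-layer network.

**Example 6.2.** Let $p\in L_1(I^d)$, extended by zero. Then $V_j(F_p)\le\|p\|_1$, so $F_p\in\mathcal V^0$. If also $\|p(\cdot+t)-p\|_1\le C\|t\|^\theta$ for some $\theta\in(0,1]$, the pairing gives $F_p\in\mathcal V^{\theta/d}$.

So the distribution function of the uniform law on any convex body in $I^d$ is a uniform two-layer network. The same holds for the density $c\|x-x_0\|^{-a}$, where $x_0\in I^d$ and $0<a<d$. For $a>d-1$ this distribution function is not even Lipschitz.

**Example 6.3.** The function $f(x)=\exp(x_1^2+\dots+x_d^2)$ is a product of smooth univariate functions, so $f\in\mathcal V^1$. It is not a one-layer network. Indeed, a one-layer network with weight vectors $w_i$ is annihilated, as a distribution, by $\prod_i(e_i\cdot\nabla)$, where $0\ne e_i\perp w_i$. This operator multiplies $f$ by a polynomial with the non-zero leading part $\prod_i(2e_i\cdot x)$.

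The results of Section 3 and these examples determine the least number of hidden layers with which sigmoidal networks represent a whole class exactly. The number is the same for uniform and for non-uniform networks.

| Class on $[0,1]^d$, $d\ge2$ | Least number of layers |
|---|---|
| $\mathcal V^\varepsilon$ with $0<\varepsilon\le1$ | 2 |
| $C^s$ with $s>d$ | 2 |
| $\mathcal V^0$; distribution functions with densities in $L_2$ | 3 |
| $C^s$ with $0\le s<d$ | 3 |
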